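# Distribution-equivalence of linear acyclic models with arbitrary distributions under confounding and selection

Claude

*Autonomous unpublished manuscript*

## Abstract

Non-Gaussianity lets one learn much more about a linear causal model than conditional independencies reveal, even when there are hidden confounders. Observational samples, however, are often selected as well as confounded. We determine what can then be learned about linear acyclic models with arbitrary distributions. Any number of hidden variables and selection variables is allowed, provided that the confounded variables are direct or indirect causes of selection. The observed density has one factor for each confounded component of the graph, and each factor depends on a linear projection of the data. We prove that, up to closure in total variation, this is the *only* constraint, and we give an exact graphical condition for two graphs to be distribution-equivalent. In particular, one hidden variable and one selection variable reproduce exactly every density in a large smooth class, in any dimension and for any prescribed causal effects. Identifiability fails even when all mechanisms are smooth and log-concave.

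## 1 INTRODUCTION

A dependence between two measured quantities has three standard explanations: one causes the other, they have a hidden common cause, or both influence which units enter the sample. The basic task of causal discovery is to tell these apart.

Hoyer et al. (2008a) found exactly which linear acyclic models with arbitrary disturbance distributions can be distinguished when the second and third explanations are excluded. Hidden causes have since been brought into the non-Gaussian theory, where they cost surprisingly little (Hoyer et al. 2008b; Dai et al. 2026). One might expect the same of selection on a linear index. It adds just one unknown function of one variable, while the observed density is a function of many variables.

We show that this expectation is wrong. Selection erases all the structure inside each confounded component that lies upstream of it, but it preserves the way in which the components fit together. These two facts yield a complete characterization of distribution-equivalence for such models.

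Section 2 specifies the models and Section 3 reviews earlier work. Section 4 states the main results, and Section 5 derives the limits they place on any discovery method. Section 6 works through examples. Sections 7 and 8 give open questions and a summary. The proofs are in the Appendix.

## 2 LINEAR MODELS

Consider a directed acyclic graph $G$ whose node set $V$ consists of $n$ *observed* variables $O$, *hidden* variables $H$, and *selection* variables $S$. Hidden variables have no parents and at least one child. (A linear model can always be put in this form by substitution.) Selection variables have no children. The data arise as follows.

1. The hidden variables $h_l$ and the disturbances $e_i$ are drawn independently from arbitrary densities $f_l$ and $f_i$.

2. The observed variables $x_i$ and the *selection indices* $t_j$ are given by
$$x_i=\sum_{k\in O} b_{ik}x_k+\sum_{l\in H}\lambda_{il}h_l+e_i,\qquad t_j=\sum_{k\in O} b_{jk}x_k+\sum_{l\in H}\lambda_{jl}h_l ,$$
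where a coefficient may be non-zero only if $G$ has the corresponding edge.

3. The vector $\mathbf x$ is recorded with probability $\prod_{j\in S}s_j(t_j)$. The *selection functions* $s_j:\mathbb R\to[0,1]$ are arbitrary Borel functions, subject to the overall probability of being recorded being positive.

A *structure* $M$ is a graph together with values of its coefficients. An *instantiation* of $M$ is a choice of densities and selection functions. We write $\mathcal P(M)$ for the set of densities of recorded vectors obtained from the instantiations of $M$, and $\mathcal P(G)$ for the union of these sets over all coefficients. A bar denotes closure in total variation, that is, in $L^1$.

An instantiation has *threshold selection* if each $s_j$ is a distribution function. A unit is then recorded exactly when $t_j+e_j>0$ for all $j$, with further independent disturbances $e_j$, as in Heckman (1979).

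For exact statements we need a class of smooth functions. A smooth function $F\ge0$ on a Euclidean space is *regular* if it decays faster than every power and
$$|\partial^\alpha F|\le C_{\alpha,\theta}\,F^\theta\quad\text{for all multi-indices }\alpha\text{ and all }0<\theta<1. \tag{1}$$
Examples are finite Gaussian mixtures, logistic densities, and the bump $\exp(-1/(1-u^2))$ on $(-1,1)$. An instantiation is *bounded smooth* if its densities are regular and compactly supported, and its selection functions are smooth and strictly positive.

## 3 EXISTING METHODS

Methods based on conditional independence allow both confounding and selection (Spirtes et al. 1995; Richardson and Spirtes 2002). Among the ancestors of selection they return only undirected edges. Carey et al. (2025) characterize which graphs can be distinguished when the mechanisms are unrestricted and experiments are available. Neither approach uses linearity.

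Without selection, the model of Section 2 is an Independent Component Analysis (ICA) model. With no hidden variables, non-Gaussian disturbances identify it (Shimizu et al. 2006), and Hoyer et al. (2008a) settle the partly Gaussian case. With hidden variables, the identifiability of overcomplete ICA (Eriksson and Koivunen 2004) leaves finitely many candidates for the causal effects (Hoyer et al. 2008b). Dai et al. (2026) characterize distribution-equivalence for non-Gaussian models with arbitrary hidden structure and cycles, still without selection. Their use of bipartite matchings is a precedent for our Definition 4.

With selection, Zhang et al. (2016) study the direction between two unconfounded variables when sampling depends on the outcome. Dai et al. (2025) allow hidden variables together with selection on linear indices. They show that rank constraints on the covariance matrix survive if the disturbances are Gaussian.

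It is natural to ask whether the results of Dai et al. (2025) and Dai et al. (2026) can be combined into a theory for arbitrary distributions. We shall see that such a theory looks quite different from both.

## 4 DISTRIBUTION-EQUIVALENCE

We first put all nodes on the same footing. Define the linear forms
$$r_i(\mathbf x)=x_i-\sum_k b_{ik}x_k\quad(i\in O),\qquad r_j(\mathbf x)=-\sum_k b_{jk}x_k\quad(j\in S).$$
Put $u_l=h_l$ for $l\in H$, and $u_k=r_k(\mathbf x)-\sum_l\lambda_{kl}h_l$ for $k\in O\cup S$. Thus $u_i=e_i$ and $u_j=-t_j$. Writing $f_j(u)=s_j(-u)$, the recorded density is
$$p(\mathbf x)\propto\int\prod_{k\in V}f_k(u_k)\,d\mathbf h. \tag{2}$$

**Definition 1** *A **district** is a connected component of the graph on $V$ that retains only the edges leaving hidden variables. For a district $D$, let $R_D$ be the matrix with rows $r_k$, $k\in D\setminus H$, and let $U_D\subseteq\mathbb R^n$ be its row space.*

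For subspaces $W_1,\dots,W_m$ of $\mathbb R^n$ with orthogonal projections $\pi_i$, let $\mathcal F(W_1,\dots,W_m)$ be the set of densities $\prod_iF_i(\pi_i\mathbf x)$ with arbitrary Borel functions $F_i\ge0$ on $W_i$. Let $\mathcal F(M)$ be this set for the subspaces $U_D$ of $M$. The integral in (2) splits over the districts, which gives a linear form of the factorization of Tian and Pearl (2002):

**Lemma 1** *For every structure, $\mathcal P(M)\subseteq\mathcal F(M)$.*

For $k\in O\cup H$, let $\mathbf c_k\in\mathbb R^S$ be the vector of total effects of $k$ on the selection indices. For $j\in S$, let $\mathbf c_j$ be the $j$th unit vector.

**Definition 2** *A graph is **upstream** if every child of a hidden variable is a selection variable or an ancestor of one. A structure is **upstream** if $\sum_{k\in K}\lambda_{kl}\mathbf c_k\ne\mathbf 0$ for every hidden variable $l$ and every non-empty set $K$ of its children.*

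The second condition adds to the first only the absence of exact cancellations. It holds for almost all coefficients of an upstream graph, because each $\mathbf c_k$ involved is a non-zero polynomial in the $b$'s alone. A typical upstream graph describes a study of the causes of an outcome, with sampling that depends on that outcome. Moreover, every graph becomes upstream when restricted to the selection variables and their ancestors.

Our main result is a converse to Lemma 1.

**Theorem 1** *Let $M$ be an upstream structure.*

*(a) Every density in $\mathcal F(M)$ whose factors are regular and compactly supported belongs to $\mathcal P(M)$.*

*(b) If $V$ is a single district, every regular density on $\mathbb R^n$ belongs to $\mathcal P(M)$.*

*(c) $\overline{\mathcal P}(M)=\overline{\mathcal F}(M)$. The bounded smooth instantiations with threshold selection already give a dense subset.*

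The idea is that a hidden variable can carry a label without affecting $\mathbf x$. One shifts it by a large amount and shifts the disturbances of its children to compensate. In the population the disturbances choose their labels independently. A linear index can nevertheless detect whether the labels in a district agree, and discard the unit if they do not. In the recorded sample each district is then a mixture of products, and such mixtures are essentially arbitrary.

No statistical test separates a family from its closure (Corollary 2), so we define equivalence through closures.

**Definition 3** *Two structures, or two graphs, are **distribution-equivalent** if their families $\overline{\mathcal P}$ coincide.*

The next theorem shows that the maximal subspaces $U_D$ really are visible in the data. It also shows that on bounded smooth instantiations equivalence is exact. We give the instantiations of $M$ the topology of $L^1$ for the densities and of $L^1(e^{-t^2}dt)$ for the selection functions. A property is *generic* if it holds on a dense countable intersection of open sets.

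**Theorem 2** *Let $M$ be an upstream structure.*

*(a) For a generic instantiation of $M$ the following holds. If any structure $M'$, upstream or not, generates the same density, then each subspace $U_D$ of $M$ is contained in some subspace $U_{D'}$ of $M'$.*

*(b) If $M'$ is also upstream, the following are equivalent:*

- *(i) every density generated by a bounded smooth instantiation of $M$ belongs to $\mathcal P(M')$;*
- *(ii) $\overline{\mathcal P}(M)\subseteq\overline{\mathcal P}(M')$;*
- *(iii) each $U_D$ is contained in some $U_{D'}$.*

*In particular, $M$ and $M'$ are distribution-equivalent if and only if their maximal subspaces are the same.*

We now pass from structures to graphs. The *family* $\Phi_k$ of a node $k\in O\cup S$ consists of its observed parents, together with $k$ itself if $k$ is observed. A set $I\subseteq O$ is *matchable* in a district $D$ if there are distinct nodes $k(i)\in D\setminus H$ with $i\in\Phi_{k(i)}$ for all $i\in I$. The matchable sets form the *transversal matroid* $\mathcal M_D$. Its maximal sets are called *bases*, and their common size is its *rank*.

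**Definition 4** *The **district pattern** of a graph is obtained as follows.*

1. *Say that $D$ is absorbed by another district $D'$ if each variable occurring in a family of $D$ belongs to every basis of $\mathcal M_{D'}$.*
2. *As long as some remaining district is absorbed by another remaining district, delete it.*
3. *List the matroids of the remaining districts, with multiplicity and in no particular order.*

**Theorem 3** *Two upstream graphs over the same observed variables are distribution-equivalent if and only if they have the same district pattern.*

The two graphs may have different numbers of hidden variables and of selection variables. The proof also shows that the order of deletion in Step 2 is immaterial.

## 5 LIMITS OF DISCOVERY

**Corollary 1** *Let $p$ be any regular density on $\mathbb R^n$, and let $\mathbf B$ be any acyclic matrix of direct effects. Then $p$ is generated exactly by a model with effects $\mathbf B$, one hidden variable and one selection variable.*

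To see this, take $\mathbf x=\mathbf B\mathbf x+h\mathbf 1+\mathbf e$ and $t=\sum_{i\in O}r_i(\mathbf x)+h$. Then $\lambda_k\mathbf c_k=1$ for every child of $h$, so Theorem 1(b) applies. For $\mathbf B=\mathbf 0$ the corollary says that every regular density can be written as
$$p(\mathbf x)\propto\int f_0(h)\,f_1(x_1-h)\cdots f_n(x_n-h)\,s(x_1+\dots+x_n+h)\,dh .$$
As in the superposition theorem of Kolmogorov (1957), finitely many functions of one variable represent a general function of $n$ variables. Here their arguments are fixed linear forms.

**Corollary 2** *Let $M$ be upstream. Suppose that a test based on $N$ recorded vectors rejects with probability at most $\alpha$ under every bounded smooth instantiation of $M$ with threshold selection. Then it rejects with probability at most $\alpha$ under every density in $\mathcal F(M)$.*

This follows from Theorem 1(c), because the rejection probability is continuous in total variation (a standard argument; see Romano 2004).

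The instantiations built for Theorem 1 are multimodal and may record only a small part of the population. Excluding such instantiations does not restore identifiability.

**Theorem 4** *Let $G$ be upstream, with one selection variable and a single district. For almost all coefficients the following holds. Let $f_k^0(u)=e^{-\tau_ku^2}$, where $\tau_k>0$ on $O\cup H$ and $\tau_k\ge0$ for the selection variable, and let $p_0$ be the Gaussian density given by (2). Fix $0<\varepsilon<1$ and $\xi_1,\dots,\xi_J\in\mathbb R^n$. If $\sum_i|a_i|$ is small enough, then the density proportional to*
$$p_0(\mathbf x)\Big(1+\sum_{i=1}^J a_i\cos(\xi_i\cdot\mathbf x+\phi_i)\Big)$$
*is generated exactly by functions $f_k\propto f_k^0\,(1+g_k)$, where the $g_k$ are smooth and $|g_k|,|g_k'|,|g_k''|\le\varepsilon$.*

If all $\tau_k$ are positive and $\varepsilon$ is small, every mechanism is strongly log-concave. If $\tau_k=0$ for the selection variable, every unit can be recorded with probability at least $1-2\varepsilon$.

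The target densities include ordinary non-Gaussian causal models. Write $p_0$ as a linear acyclic Gaussian model in any causal order, with neither confounding nor selection, and multiply each disturbance density by $1+\delta\cos e_i$. By Shimizu et al. (2006), the resulting model is fully identified within its own class. For small $\delta$, Theorem 4 reproduces its distribution exactly, with a graph that need have no edges between observed variables at all.

## 6 EXAMPLES

**No hidden variables.** Every node is its own district, and the pattern is the list of non-empty families, with repeated one-element families counted once. Without selection this list determines the graph, in agreement with Shimizu et al. (2006). With a selection variable $s$, the graphs $x\to y\to s$, $\;y\to x\to s$ and $x\to s\leftarrow y$ all have the families $\{x\},\{y\},\{x,y\}$, so they are equivalent.

**A confounded pair.** Let $x\to y$ and $x\leftarrow h\to y$. Overcomplete ICA narrows the effect of $x$ on $y$ down to two values. Now add $y\to s$. The district $\{x,y,h\}$ has $U_D=\mathbb R^2$, so every bivariate density lies in the closure of the model, for each non-zero value of the effect. By Corollary 2, a valid confidence set of level $1-\alpha$ contains each non-zero value with probability at least $1-\alpha$, however large the sample.

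**An instrument.** Add an unconfounded parent $z$ of $x$, with coefficient $a\ne0$, and let $b\neq0$ be the effect of $x$ on $y$. The maximal subspaces are the $z$-axis, the $y$-axis, and the plane orthogonal to $(z,x,y)=(1,a,ab)$. By Theorem 2(a), $b$ is generically identified given the graph, although the selection function is unknown. The graph itself is not identified: exchanging the roles of $z$ and $y$ leaves the pattern unchanged.

**A factor model.** Let one hidden variable have $n$ indicators, and let selection depend on a generic weighted sum of them. For Gaussian disturbances the off-diagonal blocks of the covariance matrix have rank at most two, an instance of the constraints of Dai et al. (2025). For arbitrary disturbances the closure of the model contains every density on $\mathbb R^n$.

## 7 FUTURE WORK

Our characterization does not cover graphs in which some child of a hidden variable is neither a selection variable nor an ancestor of one. The restriction cannot simply be dropped, since without selection the constraints of overcomplete ICA remain. Graphs with both kinds of confounded variables are still to be classified.

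We have also left the recording probability unrestricted in Theorem 1. A known lower bound on it may give useful bounds on causal effects, even though Theorem 4 shows that it need not give point identification. Finally, we have not studied how to estimate the subspaces $U_D$ from finite samples.

## 8 SUMMARY

We have characterized distribution-equivalence for linear acyclic models with arbitrary distributions in which confounding lies upstream of selection. What the data can reveal is one linear subspace for each district that is not absorbed by another. When a single district contains all observed variables, linearity and independent disturbances have no testable consequences.

# APPENDIX

We use two elementary facts throughout.

First, condition (1) is preserved by finite sums, products and linear substitutions. For compactly supported functions it is also preserved by multiplication with a smooth positive function and, by Jensen's inequality, by integrating out variables. For the same reason, convolving a regular bump with the indicator of a box gives a regular function. This supplies regular cutoffs and regular partitions of unity.

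Second, every $p\in\mathcal F(W_1,\dots,W_m)$ is an $L^1$ limit of products whose factors are continuous and compactly supported. Indeed, the $W_i$ span $\mathbb R^n$ because $p$ is integrable. Truncate each factor in height and support, using monotone convergence. Then approximate each truncated factor boundedly and almost everywhere on $W_i$, using dominated convergence.

The next lemma makes the labels of Section 4 precise. Forcing labels to agree by means of a linear equation with only trivial solutions is a device familiar from Ruzsa and Szemerédi (1978). We write $\mathbf u_D=(u_k)_{k\in D}$ and $\mathbf h_D=(h_l)_{l\in D\cap H}$.

**Lemma 2** *Let $M$ be upstream. For each district let*
$$Q_D(\mathbf u_D)=\sum_{\nu\in L_D}\prod_{k\in D}\varphi_{\nu k}(u_k),$$
*where $L_D$ is a finite or countable set of labels and each $\varphi_{\nu k}\ge0$ has bounded support. Assume that either all the supports lie in one bounded set, or there is only one district. Then there are shifts $\zeta_{\nu k}$, zero for one chosen label in each district, such that the functions $f_k=\sum_{\nu\in L_D}\varphi_{\nu k}(\,\cdot-\zeta_{\nu k})$, $k\in D$, satisfy*
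$$\int\prod_{k\in V}f_k(u_k)\,d\mathbf h=\prod_D\int Q_D(\mathbf u_D)\,d\mathbf h_D\qquad\text{for all }\mathbf x .$$

**Proof of Lemma 2:** The vector of selection indices equals $\sum_{k\in O\cup H}\mathbf c_ku_k$. Since $u_j=-t_j$, for all $(\mathbf x,\mathbf h)$ we have
$$\sum_{k\in V}\mathbf c_ku_k=\mathbf 0. \tag{3}$$
Adding $\mathbf z$ to $\mathbf h$, with $\mathbf x$ fixed, adds $\gamma_k(\mathbf z)$ to $u_k$, where $\gamma_l=z_l$ for $l\in H$ and $\gamma_k=-\sum_l\lambda_{kl}z_l$ otherwise. Since $\mathbf c_l=\sum_{k\in\mathrm{ch}(l)}\lambda_{kl}\mathbf c_k$, any numbers $\sigma_k$ satisfy
$$\sum_{k\in V}\sigma_k\mathbf c_k\gamma_k(\mathbf z)=\sum_{l\in H}z_l\sum_{k\in\mathrm{ch}(l)}(\sigma_l-\sigma_k)\lambda_{kl}\mathbf c_k. \tag{4}$$
Let $\kappa(K)$ be the value of (4) when $\sigma$ is the indicator of a subset $K$ of a district $D$. It vanishes for $K=\emptyset$ and for $K=D$. Call all other subsets *partial*.

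If $K$ is partial, some edge $l\to k$ out of a hidden variable has exactly one end in $K$. The coefficient of $z_l$ in (4) is then, up to sign, one of the sums in Definition 2, so it is non-zero. We may therefore fix $\mathbf z$ outside finitely many proper subspaces, so that $|\kappa(K)|\ge\kappa_0>0$ for all partial $K$.

Enumerate the labels of all districts in a single sequence, beginning with the chosen ones. We take $\zeta_{\nu k}=T_\nu\gamma_k$, where $T_\nu$ is non-decreasing and is zero on the chosen labels. Let $\rho_\nu$ be the radius of an interval about zero that contains all the supports (in the first case), or the supports for all labels up to $\nu$ (in the second).

Expand $\prod_kf_k(u_k)$. Each term assigns a label to every node; let $K_\mu$ be the set of nodes with label $\mu$. Suppose that some $K_\mu$ is partial, and let $\nu$ be the largest such label. Its district uses at least two labels, so $\nu$ is not a chosen label. If there is only one district, $\nu$ is also the largest label used.

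Wherever the term is non-zero, we thus have $|u_k-T_\mu\gamma_k|\le\rho_\nu$ for all $\mu$ and all $k\in K_\mu$. By (3), $|\sum_\mu T_\mu\kappa(K_\mu)|\le C\rho_\nu$. Labels larger than $\nu$ contribute nothing to this sum, so
$$\kappa_0T_\nu\le C\,(T_{\nu-1}+\rho_\nu),$$
with $C$ depending only on $M$ and $\mathbf z$. Choose the $T_\nu$ recursively so that this inequality fails.

Only the terms with a single label in each district remain, and hence
$$\prod_kf_k(u_k)=\prod_D\sum_{\nu\in L_D}\prod_{k\in D}\varphi_{\nu k}(u_k-T_\nu\gamma_k).$$
Integrate over $\mathbf h$. In the term with label $\nu$, translating $\mathbf h_D$ by $T_\nu\mathbf z_D$ removes the shifts. ∎

To obtain probability densities we need expansions whose factors are summable. We will use the identity
$$1\pm\prod_{k=1}^d\psi_k=2\sum_{\sigma\in\{-1,1\}^d:\ \prod_k\sigma_k=\pm1}\ \prod_{k=1}^d\frac{1+\sigma_k\psi_k}{2}, \tag{5}$$
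in which the factors on the right lie in $[0,1]$ when $|\psi_k|\le1$.

**Lemma 3** *A regular function $Q$ on $\mathbb R^d$ can be written, at every point, as $\sum_\nu w_\nu\prod_k\chi_{\nu k}(u_k)$ with $w_\nu\ge0$ and $\sum_\nu w_\nu^{1/d}<\infty$. Each $\chi_{\nu k}$ takes values in $[0,1]$ and is supported in an interval of length at most one. If $Q$ has compact support, these intervals lie in one bounded set.*

**Proof of Lemma 3:** Put $\epsilon=1/(2d^2)$ and $\rho=Q^\epsilon$. By (1) with $\theta=1-\epsilon$, the function $\rho$ is bounded and Lipschitz. Take a small $\eta>0$ with $\eta\sup\rho\le1$. Call a half-open dyadic cube $I$ of side $\ell$ *good* if $\ell\le\eta\inf_I\rho$. The maximal good cubes partition $\{Q>0\}$.

Fix such a cube, with centre $\mathbf u_0$. By the Lipschitz bound, $\rho/\rho(\mathbf u_0)=1+O(\eta)$ on the concentric cube of side $3\ell$, uniformly in $I$. The same then holds for $Q/Q(\mathbf u_0)$. The dyadic parent of $I$ is not good, so for small $\eta$
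$$\eta\rho(\mathbf u_0)/4\le\ell\le\eta\rho(\mathbf u_0). \tag{6}$$

Let $g(\mathbf y)=Q(\mathbf u_0+\ell\mathbf y)/Q(\mathbf u_0)-1$ on $[-1,1]^d$. Then $g=O(\eta)$. For $1\le|\alpha|\le d^2+1$, condition (1) and $\ell\le1$ give $|\partial^\alpha g|\le C\ell/\rho(\mathbf u_0)\le C\eta$.

Multiply $g$ by a fixed smooth cutoff, supported in $(-1,1)^d$ and equal to one on $[-\frac12,\frac12]^d$. Expand the result in a Fourier series of products of sines and cosines. The coefficients $a$ at frequency $\mathbf m$ are $O(\eta(1+|\mathbf m|)^{-d^2-1})$. We can therefore fix $\eta$, independently of $I$, so that $\sum|a|\le1$ and $\sum|a|^{1/d}\le C$. On $I$ we have
$$\frac{Q}{Q(\mathbf u_0)}=\Big(1-\sum|a|\Big)+\sum|a|\Big(1\pm\prod_k\psi_k\Big),$$
where each $\psi_k$ is a sine or cosine in the $k$th coordinate. Apply (5) and multiply by the indicator of $I$, which is itself a product. This gives an expansion of $Q1_I$ of the required form, with $\sum w^{1/d}\le CQ(\mathbf u_0)^{1/d}$.

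By (6),
$$Q(\mathbf u_0)^{1/d}\le C\ell^d\,Q(\mathbf u_0)^{1/(2d)}\le C\int_IQ^{1/(2d)}.$$
The sum over all cubes is finite because $Q$ decays faster than every power. ∎

**Proof of Theorem 1:** Let $p=\prod_DF_D(\pi_D\mathbf x)$. In case (b) there is a single factor, $F_V=p$, because $U_V=\mathbb R^n$.

We lift each factor to $\mathbb R^D$. On that space use the linear coordinates $h_l=u_l$ for $l\in D\cap H$, and $r_k=u_k+\sum_l\lambda_{kl}u_l$ for $k\in D\setminus H$. Let $R_D^+$ be the pseudo-inverse of $R_D$, and define
$$Q_D=F_D(R_D^+\mathbf r)\;\chi(\mathbf r-R_DR_D^+\mathbf r)\;\psi(\mathbf h_D).$$
Here $\chi$ and $\psi$ are regular and compactly supported, with $\chi(\mathbf 0)=1$ and $\int\psi=1$. At $\mathbf u_D=\mathbf u_D(\mathbf x,\mathbf h)$ we have $\mathbf r=R_D\mathbf x$, and $R_D^+R_D=\pi_D$. Therefore
$$\int Q_D(\mathbf u_D)\,d\mathbf h_D=F_D(\pi_D\mathbf x). \tag{7}$$

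In cases (a) and (b) the function $Q_D$ is regular, and in case (a) it has compact support. Expand it by Lemma 3, and apply Lemma 2 with $\varphi_{\nu k}=w_\nu^{1/|D|}\chi_{\nu k}$. Both the supremum and the integral of each resulting $f_k$ are at most $\sum_\nu w_\nu^{1/|D|}<\infty$. After rescaling, the $f_k$ are thus densities for $k\in O\cup H$ and take values in $[0,1]$ for $k\in S$. By (2) and (7) they generate $p$.

For (c), Lemma 1 gives one inclusion. For the other we may assume that the $F_D$, and hence the $Q_D$, are continuous and compactly supported. Using a fine regular product partition of unity, approximate each $Q_D$ uniformly by a finite sum of products of regular functions, keeping the supports uniformly bounded. Lemma 2 then gives regular, compactly supported $f_k$ that generate a density as close to $p$ in $L^1$ as we wish. Adding a small positive constant to each selection function, and rescaling, changes this density arbitrarily little. The instantiation is now bounded smooth.

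It remains to obtain threshold selection. By (3), the product in (2) is unchanged if we replace
$$s_j(t)\ \text{ by }\ s_j(t)e^{\beta t},\qquad f_k(u)\ \text{ by }\ f_k(u)e^{-\beta(\mathbf 1\cdot\mathbf c_k)u}\quad(k\in O\cup H).$$
Each index $t_j$ ranges over a compact interval, on which $s_j$ is smooth and positive. For large $\beta$ the new $s_j$ has a positive derivative on this interval. Rescale it to be less than one there, and extend it to a smooth, positive distribution function. Normalizing the new densities completes the proof. ∎

The following lemma is a stronger form of Theorem 2(a). Subspaces are said to converge when their projections do.

**Lemma 4** *Let $M$ be upstream. The density $p$ of a generic instantiation has the following property. If $p$ is an $L^1$ limit of densities in $\mathcal F(W_1^r,\dots,W_m^r)$, and $W_i^r\to W_i$ as $r\to\infty$, then every $U_D$ is contained in some $W_i$.*

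**Proof of Lemma 4:** Selection variables whose index is identically zero have no effect and may be ignored. By dominated convergence, the unnormalized density in (2) then depends continuously in $L^1$ on the functions $f_k$. The instantiations thus form an open subset of a complete metric space, and Baire's theorem applies.

We use finite differences, as in the classical proof of the Darmois–Skitovich theorem. Given vectors $\mathbf v_1,\dots,\mathbf v_m$, put $\mathbf v_E=\sum_{i\in E}\mathbf v_i$ for $E\subseteq\{1,\dots,m\}$, and consider the identity
$$\prod_{|E|\text{ even}}p(\mathbf x+\mathbf v_E)=\prod_{|E|\text{ odd}}p(\mathbf x+\mathbf v_E)\quad\text{for almost all }\mathbf x. \tag{8}$$
It holds if $p\in\mathcal F(W_1,\dots,W_m)$ and $\mathbf v_i\perp W_i$, because adding $i$ to $E$ or removing it leaves the $i$th factor unchanged. It is preserved when the densities converge in $L^1$ and the vectors converge, since the translates then converge almost everywhere along a subsequence.

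For $\mathbf a\ne\mathbf 0$ and positive integers $m,L$, let $\mathcal K(\mathbf a,m,L)$ be the set of densities with the following property: there are $\mathbf v_i$ with $|\mathbf v_i|\le L$ and $\mathbf a\cdot\mathbf v_i=1$ such that (8) holds for $\theta\mathbf v_1,\dots,\theta\mathbf v_m$, for every $\theta>0$. By compactness this set is closed. If $p$ is a limit as in the statement and $\mathbf a$ lies in no $W_i$, then $p\in\mathcal K(\mathbf a,m,L)$ for some $L$. To see this, choose $\mathbf v_i\perp W_i$ with $\mathbf a\cdot\mathbf v_i=1$, and approximate it by vectors orthogonal to $W_i^r$.

We claim that for $\mathbf 0\neq\mathbf a\in U_D$, the instantiations with density in $\mathcal K(\mathbf a,m,L)$ form a nowhere dense set. This suffices. Apply the claim to all $m$ and $L$, and to a countable dense set of vectors $\mathbf a$ in each $U_D$. For a generic instantiation all these vectors must lie in $\bigcup_iW_i$. Then $U_D\subseteq\bigcup_iW_i$, and so $U_D$ lies in one of the $W_i$.

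To prove the claim, start from an instantiation in which all $f_k$ are continuous and compactly supported. Such instantiations are dense. Its density $p$ is continuous, and positive near some point $\mathbf x_0$. Since $\mathbf a\in U_D$, we can write $\mathbf a\cdot\mathbf x=\sum_{k\in D}\alpha_ku_k$. With $d=|D|$, put
$$Q_D=\prod_{k\in D}f_k(u_k)\Big[1+\varepsilon\Big(2^{d-1}+\cos\big(\omega\textstyle\sum_k\alpha_ku_k\big)\Big)\Big],$$
and keep the original products in the other districts.

The cosine is a sum of $2^{d-1}$ signed products of sines and cosines. By (5), $Q_D$ is the original product plus $4^{d-1}$ further products, whose factors lie between $0$ and $(2\varepsilon)^{1/d}f_k$. Apply Lemma 2, leaving the original products unshifted. We obtain an instantiation within $O(\varepsilon^{1/d})$ of the original, uniformly in $\omega$, whose density is proportional to
$$p(\mathbf x)\big[1+\varepsilon(2^{d-1}+\cos(\omega\,\mathbf a\cdot\mathbf x))\big].$$

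Take $\theta=\pi/\omega$, and a point $\mathbf x$ within $O(1/\omega)$ of $\mathbf x_0$ at which the cosine equals one. At $\mathbf x+\theta\mathbf v_E$ the cosine equals $(-1)^{|E|}$. As $\omega\to\infty$, the ratio of the two sides of (8) tends to
$$\left(\frac{1+\varepsilon(2^{d-1}+1)}{1+\varepsilon(2^{d-1}-1)}\right)^{2^{m-1}}\ne1,$$
uniformly over the admissible $\mathbf v_i$. Both sides are continuous in $\mathbf x$, so for large $\omega$ the new density lies outside $\mathcal K(\mathbf a,m,L)$. The set in the claim is therefore closed and has empty interior. ∎

**Proof of Theorem 2:** Part (a), and the implication from (ii) to (iii), follow from Lemmas 1 and 4 with constant subspaces. Theorem 1(c) shows that (i) implies (ii).

Assume (iii), and let $p$ come from a bounded smooth instantiation of $M$. Multiply each selection function by a regular cutoff that equals one on the range of its index. This leaves $p$ unchanged and makes every $f_k$ regular and compactly supported. Integrating out the hidden variables gives $p\propto\prod_Dq_D(R_D\mathbf x)$, with regular, compactly supported $q_D$.

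Assign each $D$ to a district $D'$ with $U_D\subseteq U_{D'}$. Let $F_{D'}$ be the product of the factors assigned to $D'$, regarded as a function on $U_{D'}$, times a regular cutoff that equals one on the projection of the support of $p$. Then $p\propto\prod_{D'}F_{D'}(\pi_{D'}\mathbf x)$, and the factors are regular and compactly supported. Theorem 1(a) gives (i). ∎

**Proof of Theorem 3:** We use two facts about transversal matroids.

- For almost every matrix whose rows have prescribed supports, a set of columns is linearly independent exactly when it is matchable (Edmonds 1967).
- Among the systems of $\rho$ sets that define a given transversal matroid of rank $\rho$, there is, up to order, exactly one that is maximal under enlargement of its sets (Mason 1969; Bondy 1972).

*Step 1: typical coefficients.* Call the coefficients *typical* if the structure is upstream, the independent sets of columns of each $R_D$ are those of $\mathcal M_D$, and $U_D\subseteq U_{D'}$ holds for $D\ne D'$ exactly when $D$ is absorbed by $D'$.

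Almost all coefficients are typical. Only the last condition needs an argument. A variable belongs to every basis of $\mathcal M_{D'}$ exactly when its unit vector lies in $U_{D'}$, so absorption implies containment. Conversely, suppose that containment holds on a set of positive measure. Different rows have disjoint sets of coefficients. By Fubini's theorem, each row $r_k$ of $R_D$ then lies in a fixed $U_{D'}$ with matroid $\mathcal M_{D'}$ for a positive-measure set of its own coefficients. These rows span all vectors supported in $\Phi_k$, so $D$ is absorbed.

For typical coefficients, the districts in the pattern therefore correspond one-to-one to the distinct maximal subspaces. In particular, the pattern is well defined.

*Step 2: the matroid determines the possible subspaces.* Let $\mathcal U_D$ be the closure of the set of typical subspaces $U_D$. It is compact. We show that it depends only on $\mathcal M_D$.

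Let $\rho$ be the rank of $\mathcal M_D$. Choose $\rho$ rows of $R_D$ that are independent for almost all coefficients, with families $\Phi_1,\dots,\Phi_\rho$. These rows span $U_D$ and define the same matroid. Rows can be rescaled, so $\mathcal U_D$ is the closure of the set of row spaces of full-rank matrices with row supports in the $\Phi_k$. Enlarge these sets to the maximal system $\Phi_k^*$. It suffices to show that almost every matrix $Y$ with row supports in the $\Phi_k^*$ has the row space of a matrix with row supports in the $\Phi_k$.

Let $\Pi_k(Y)$ be the orthogonal projection onto the left kernel of the submatrix of $Y$ formed by the columns outside $\Phi_k$. On the open set of full measure where $Y$ has matroid $\mathcal M_D$, this submatrix has constant rank, and $\Pi_k$ is a rational function of $Y$. Let $T(Y)$ be the matrix whose $k$th row is the $k$th row of $\Pi_k(Y)$. Then $T(Y)Y$ has row supports in the $\Phi_k$. The open set contains a matrix that already has these supports, and there $T$ is the identity. Hence $\det T(Y)\ne0$ almost everywhere, as required.

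*Step 3: equal patterns imply equivalence.* Let $\mathcal U(G)$ be the product of the sets $\mathcal U_D$ over the districts in the pattern. Different districts have disjoint sets of coefficients, so the typical tuples are dense in $\mathcal U(G)$. We claim that
$$\mathcal P(G)\subseteq\bigcup_{W\in\mathcal U(G)}\mathcal F(W)\subseteq\overline{\mathcal P}(G). \tag{9}$$

For the first inclusion, approximate a given structure by typical ones, and pass to a subsequence along which all subspaces converge. Each $U_D$ of the given structure lies in one of the limits of the maximal subspaces. Now apply Lemma 1.

For the second, let typical tuples $W^r$ converge to $W$. It suffices to consider densities $\prod_iF_i(\pi_i\mathbf x)$ with $F_i$ continuous and compactly supported on $\mathbb R^n$. The $W_i$ span $\mathbb R^n$, so the functions $\prod_iF_i(\pi_i^r\mathbf x)$ have uniformly bounded supports for large $r$, and they converge in $L^1$. After normalization they belong to $\overline{\mathcal P}(G)$, by Theorem 1(c).

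By (9) and Step 2, $\overline{\mathcal P}(G)$ depends only on the pattern.

*Step 4: equivalence implies equal patterns.* Suppose that $\overline{\mathcal P}(G)=\overline{\mathcal P}(G')$. Let $(U_i)$ be a typical tuple for $G$. By Lemma 4, (9) and compactness, there is a tuple $(W_j)\in\mathcal U(G')$ such that each $U_i$ lies in some $W_j$. The same holds with the graphs exchanged.

We show, by downward induction on $d$ and for both directions at once, that the patterns have equally many members of rank $d$, and that the $W_j$ of dimension $d$ are exactly the $U_i$ of dimension $d$. No $U_i$ is contained in another. By the induction hypothesis, a $U_i$ of dimension $d$ therefore lies in no $W_j$ of larger dimension, so it equals some $W_j$. Distinct $U_i$ give distinct $W_j$. Hence the pattern of $G'$ has at least as many members of rank $d$ as that of $G$. Symmetry gives equality, which completes the induction step.

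We thus have a bijection $i\mapsto j(i)$ with $U_i=W_{j(i)}$. A maximal minor that vanishes on all typical subspaces of a district also vanishes on their limits. So every basis of the $i$th matroid of $G$ is a basis of the $j(i)$th matroid of $G'$. By symmetry the two patterns have the same total number of bases, and all these inclusions are equalities. ∎

**Proof of Theorem 4:** We correct the error repeatedly with ever faster oscillations, in the manner of Nash (1954). Let $m=|V|$. The vectors $\mathbf c_k$ are now numbers $c_k$.

A non-constant $\sigma\in\{-1,0,1\}^V$ differs across some edge leaving a hidden variable. For almost all coefficients, (4) is therefore a non-zero linear function of $\mathbf z$ for every such $\sigma$. Fix $\mathbf z$, and with it $\gamma=(\gamma_k)$, so that
$$\sum_k\sigma_kc_k\gamma_k\ne0\quad\text{for all non-constant }\sigma\in\{-1,0,1\}^V. \tag{10}$$

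Let $E$ denote expectation under the Gaussian law of $(\mathbf x,\mathbf h)$ proportional to $\prod_kf_k^0(u_k)$, and let $g$ be the cosine sum in the statement. We must solve
$$E\Big[\prod_k(1+g_k(u_k))\,\Big|\,\mathbf x\Big]=1+g(\mathbf x). \tag{11}$$
Given $\mathbf x$, the vector $\mathbf h$ is a non-degenerate Gaussian. So for $\omega\in\mathbb R^V$,
$$E[e^{i\omega\cdot\mathbf u}\mid\mathbf x]=e^{i\omega\cdot K\mathbf x}\,e^{-v(\omega)},\qquad v(\omega)\ge c\,(\omega\cdot\gamma)^2, \tag{12}$$
for a fixed matrix $K$ and a constant $c>0$. Below, $C$ denotes constants that depend only on the structure, $\mathbf z$ and the $\tau_k$.

Start with $g_k=0$. At the beginning of stage $j$ the $g_k$ are finite cosine sums. Suppose that the residual, the right side of (11) minus the left, is a sum of at most $J_j$ terms $a_\nu\cos(\xi_\nu\cdot\mathbf x+\phi_\nu)$ with $a_\nu\ge0$ and $\sum_\nu a_\nu\le\delta_j$. Suppose also that all frequencies in the residual and in the $g_k$ have size at most $\Lambda_j$.

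Write $\xi_\nu\cdot\mathbf x=\sum_k\omega_{\nu k}u_k$ with $|\omega_{\nu k}|\le C\Lambda_j$. Put $T_\nu=\Lambda_j\beta^\nu$, for a large constant $\beta$. For each $\nu\ge1$ and each $k$, add to $g_k(u)$ the wave
$$(2^{m-1}a_\nu)^{1/m}\cos\big((\omega_{\nu k}+T_\nu c_k)u+\phi_\nu/m\big).$$
Expand the new product in (11) into complex exponentials $e^{i\omega\cdot\mathbf u}$. There are three kinds of terms.

1. Terms that use no new wave give the old product.
2. Terms that use the same new wave, with the same sign, for every $k$. By (3) the $T_\nu$ cancel, and these terms add up to exactly the residual.
3. All other terms. For such a term, let $\nu$ be the largest new wave used. Let $\sigma_k$ be the sign with which node $k$ uses it, or zero if it does not. Then $\sigma$ is non-constant, and $\omega\cdot\gamma$ differs from $T_\nu\sum_k\sigma_kc_k\gamma_k$ by at most $CT_\nu/\beta$. By (10) and (12), we can fix $\beta$, independently of the stage, so that $v(\omega)\ge\Lambda_j^2$.

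The new residual is minus the conditional expectation of the terms of the third kind. As long as the amplitudes in each $g_k$ add up to at most one, we may therefore take
$$\delta_{j+1}=2^me^{-\Lambda_j^2},\qquad J_{j+1}=\big(1+2(J_1+\dots+J_j)\big)^m,$$
and all frequencies are now at most $C\Lambda_j\beta^{J_j}$.

Set $\Lambda_{j+1}=e^{\Lambda_j}$. The sequence $J_j$ grows at most doubly exponentially and does not depend on $\Lambda_1$. For large $\Lambda_1$ we thus have $J_j\le C\beta^{J_j}\le\Lambda_j$ for all $j$. The frequencies after stage $j$ are then at most $\Lambda_j^2\le\Lambda_{j+1}$, as the next stage requires.

The waves added to $g_k$ at stage $j$ have total amplitude at most $2\Lambda_j\delta_j^{1/m}$. Their derivatives up to order $r$ are therefore bounded in total by $2\delta_j^{1/m}\Lambda_j^{2r+1}$. For $j\ge2$ this bound equals
$$4\exp\big(-\Lambda_{j-1}^2/m+(2r+1)\Lambda_{j-1}\big),$$
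which is summable over $j$ for every $r$. Choose $\Lambda_1$ so large that for $r=2$ the sum is at most $\varepsilon/2$. Then take $\delta_1=\sum_i|a_i|$ so small that the first stage also contributes at most $\varepsilon/2$. The amplitudes in each $g_k$ then add up to less than one at every stage.

The $g_k$ converge uniformly together with all their derivatives, and the limits satisfy the stated bounds. Since $\delta_j\to0$, the limits solve (11). ∎
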